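\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\rH}{\widetilde H}

\begin{document}
\begin{frontmatter}

\title{Existence and dimension of compromise equilibria for a class of discontinuous multiobjective games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We call a strategy profile of a multiobjective game a compromise equilibrium if every criterion of every player belongs to a minimal set of criteria which that player cannot improve simultaneously. We prove a fixed point theorem and deduce that compromise equilibria exist in compact convex games with finitely many players and criteria, when the payoffs are quasiconcave, upper semicontinuous and payoff secure. Such games may have no Pareto equilibrium. The equilibrium can be chosen so that the improvable sets of criteria of each player form a complex with nonzero reduced rational homology. The degrees of this homology bound the dimension of the equilibrium set from below. No homotopy type can be removed from this conclusion, and existence fails for countably many criteria.
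\end{abstract}

\end{frontmatter}

\section{Introduction}

In \cite{Debreu} G. Debreu extended the equilibrium theorem of J. Nash \cite{Nash} to games with constraints. W. Shafer and H. Sonnenschein \cite{SS} and N. C. Yannelis and N. D. Prabhakar \cite{YP} replaced the payoffs by preference correspondences, and P. J. Reny \cite{Reny} allowed the payoffs to be discontinuous. In this theory a player has one criterion, and quasiconcavity is all the convexity that is needed.

L. S. Shapley \cite{Shapley} studied players with several criteria. He found their Pareto equilibria by adding the criteria with positive weights. Weighted sums are also a main tool in \cite{Wang}, \cite{YuYuan} and \cite{KimDing}. In \cite{Patriche}, M. Patriche used them for constrained games with weak continuity properties, approximating a constraint correspondence $A$ by its enlargements $A+V$. However, a sum of quasiconcave functions need not be quasiconcave, so this method places its assumptions on the sum and not on the criteria.

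This leaves the question of what a multiobjective game possesses under the assumptions of the scalar theory. A weak Pareto equilibrium exists for a trivial reason: each player may keep one criterion and ignore the others. A Pareto equilibrium need not exist, even if the payoffs are continuous (Example \ref{ex:none}). When Pareto equilibria exist, weighted sums may miss all of them (Example \ref{ex:weights}). A second question concerns the size of the equilibrium set. J. E. Roemer \cite{Roemer} found two-dimensional families of equilibria in models of competition between parties made of factions, and G. De Marco and J. Morgan \cite{DM} gave robust examples with uncountably many equilibria.

In this paper we treat both questions together. A set of criteria of a player is a \emph{conflict} at a given profile if no feasible deviation improves all of them strictly. A \emph{compromise equilibrium} is a profile, feasible in the sense of \cite{Yuan} and \cite{Patriche}, at which every criterion belongs to a minimal conflict. Thus each criterion blocks an improvement which some of the other criteria (possibly none) could otherwise obtain. This ordinal condition takes the place of positive weights. It yields positive weights when the criteria are concave, and Pareto efficiency when they are continuous and semistrictly quasiconcave.

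Our existence results concern finitely many players and criteria, compact convex strategy sets in locally convex spaces, and convex valued constraints. We prove that compromise equilibria exist if the payoffs are quasiconcave, upper semicontinuous and payoff secure. This covers continuous quasiconcave payoffs with lower semicontinuous constraints. More precisely, the sets of criteria which player $i$ can improve form a simplicial complex. We find complexes $\Gamma_i$ and integers $q_i$ such that
\[
\rH_{q_i-1}(\Gamma_i;\Q)\neq0\ \text{ for all } i
\qquad\text{and}\qquad
H_c^{\sum_i q_i}(X_\Gamma;\Q)\neq0,
\]
where $X_\Gamma$ is the set of equilibria with these complexes. Hence $X_\Gamma$ contains a compact set of dimension at least $\sum_i q_i$. No smoothness or genericity is assumed. The result comes from a theorem on abstract economies with non-ordered preferences. We also prove a converse: every finite complex with nonzero reduced rational homology is, up to homotopy, the only possible $\Gamma_1$ in some continuous game.

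The set of compromise equilibria need not be closed, so a limit of equilibria of approximating games need not be one. We therefore use the enlargements of \cite{Patriche} and \cite{Yuan}, but we carry a cohomology class to the limit instead of a point. The closest topological results known to us are the theorem of S. Eilenberg and D. Montgomery \cite{EM} on acyclic valued correspondences and the work of J. F. McClendon \cite{McC} on open graph correspondences with contractible values. For one unconstrained player in finite dimension, with open graph preferences, the latter already points to a non-contractible complex. Our proof rests on the parametric fixed point principle of F. E. Browder \cite{Browder} and A. Dold \cite{Dold}.

Section 2 collects the notation and three lemmas. Section 3 proves the fixed point theorem, which Section 4 applies to abstract economies. Section 5 deals with multiobjective games, and Section 6 with the sharpness of the results.

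\section{Preliminaries and notation}

All topological spaces are Hausdorff. For a correspondence $A:X\to2^Y$, we write $\Gr A$ for its graph and $\overline A$ for the correspondence whose graph is $\cl\Gr A$. In a locally convex space, $V$ always denotes an open convex symmetric neighbourhood of $0$.

Let $Y$ be a convex subset of a locally convex space. A correspondence $T:X\to2^Y$ has a \emph{local selection} at $x$ if, on some neighbourhood of $x$, it contains an upper semicontinuous correspondence with nonempty compact convex values. This is a form of the continuous inclusion property of \cite{HY}. Suppose that $X$ is compact and that $T$ has convex values and a local selection at every point. Then $T$ contains such a correspondence on all of $X$, obtained by combining finitely many local selections with a partition of unity.

The next notion uses the intersections $(A+V)\cap B$, as does the dual semicontinuity of \cite{Patriche}.

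\begin{definition}
A pair $(A,B)$ of correspondences from $X$ to $Y$ is \emph{secure} at $x$ if $A\cap B$ has nonempty values on a neighbourhood of $x$ and, for each $V$, the correspondence $(A+V)\cap B$ has a local selection at $x$.
\end{definition}

\begin{remark}\label{rem:secure}
Let $y\in A(x)\cap B(x)$. The pair is secure at $x$ if $A$ and $B$ have open lower sections. It is also secure if $A$ is lower semicontinuous and $B$ has an open graph. In both cases the constant $y$ is a local selection.
\end{remark}

Let $K$ be a finite set with $k\geq1$ elements. A \emph{complex} on $K$ is a family $\Gamma$ of subsets of $K$ which contains $\emptyset$ and is closed under taking subsets. It need not contain all the singletons. A subset of $K$ which is not in $\Gamma$ is a \emph{conflict}. We write $|\Gamma|$ for the set of probability vectors on $K$ whose support is in $\Gamma$.

Homology and cohomology have rational coefficients, and $\rH_{-1}(\{\emptyset\})=\Q$. A complex is \emph{acyclic} if all its reduced homology vanishes. If $\Gamma_i$ are complexes on finitely many disjoint sets, their \emph{join} $\Gamma$ consists of the unions $\bigcup_iJ_i$ with $J_i\in\Gamma_i$. Its augmented chain complex is a tensor product, so
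\begin{equation}\label{eq:join}
\rH_{q-1}(\Gamma)=\bigoplus_{\sum q_i=q}\ \bigotimes_i\rH_{q_i-1}(\Gamma_i).
\end{equation}
A map $\Delta$ from a topological space to the complexes on $K$ is \emph{lower semicontinuous} if $\{x:J\in\Delta(x)\}$ is open for each $J\subset K$.

\begin{lemma}\label{lem:cover}
If $\rH_{q-1}(\Gamma)\neq0$, then every $j\in K$ belongs to a minimal conflict with at most $q+1$ elements.
\end{lemma}

\begin{proof}
Suppose that $j$ does not. If $J\in\Gamma$ has $q$ elements, then $J\cup\{j\}\in\Gamma$, because a minimal conflict contained in $J\cup\{j\}$ would contain $j$. Hence the cone with vertex $j$ over a reduced $(q-1)$-cycle of $\Gamma$ is a chain of $\Gamma$. Its boundary is the given cycle, so $\rH_{q-1}(\Gamma)=0$.
\end{proof}

We denote by $H_c^*$ the Alexander--Spanier cohomology with compact supports of locally compact spaces. We use the following standard facts (see \cite{Bredon}, Chapters II and III).

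\begin{itemize}
\item[(C1)] Classes pull back along proper maps and extend by zero from open subsets, and these operations commute. For a compact pair, $H_c^*(Y\setminus F)=H^*(Y,F)$.
\item[(C2)] If $F$ is closed in $Y$, then $H_c^q(Y\setminus F)\to H_c^q(Y)\to H_c^q(F)$ is exact.
\item[(C3)] $H_c^*(Y)$ is the direct limit of $H_c^*(U)$ over the relatively compact open sets $U\subset Y$. For a downward directed family of closed sets $F_\alpha\subset Y$, the group $H_c^*(\bigcap F_\alpha)$ is the direct limit of the groups $H_c^*(F_\alpha)$.
\item[(C4)] $H_c^*(Y\times Y')=H_c^*(Y)\otimes H_c^*(Y')$.
\end{itemize}

By (C1) and (C3), if $H_c^q(Y)\neq0$, then $Y$ contains a nonempty compact set of covering dimension at least $q$.

For a complex $\Gamma$ on $K$, put
\[
C(\Gamma)=\{v\in(0,1]^K:\{j:v_j=1\}\in\Gamma\}.
\]

\begin{lemma}\label{lem:cube}
$H_c^{k-q}(C(\Gamma))\cong\rH_{q-1}(\Gamma)$ for every $q$.
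\end{lemma}

\begin{proof}
The complement of $C(\Gamma)$ in $[0,1]^K$ is a union of closed faces of the cube. The relative cellular cochain complex has one generator for each $J\in\Gamma$, namely the open face on which $v_j=1$ for $j\in J$ and $0<v_j<1$ for $j\notin J$. Its degree is $k-|J|$. With suitable orientations, its coboundary is the alternating sum of the generators for the sets $J\setminus\{j\}$. This is the augmented chain complex of $\Gamma$.
\end{proof}

The next lemma is a version of the principle of \cite{Browder} and \cite{Dold}. We prove it in the form that we need.

\begin{lemma}\label{lem:param}
Let $Y$ be a nonempty compact convex subset of a locally convex space and let $Q=[0,1]^K$. Let $\Phi:Y\times Q\to2^Y$ be upper semicontinuous with nonempty compact convex values, and put $F=\{(y,v):y\in\Phi(y,v)\}$. Then a generator $\beta$ of $H_c^k(\Int Q)=H^k(Q,\partial Q)$ has a nonzero pullback to $F\cap(Y\times\Int Q)$.
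\end{lemma}

\begin{proof}
We say that $\beta$ vanishes on a compact set $N\subset Y\times Q$ if its pullback to $N\cap(Y\times\Int Q)$ is zero. Suppose that $\beta$ vanishes on $F$. By (C3), it vanishes on a compact neighbourhood $N$ of $F$.

Assume first that $Y$ is a ball centred at $0$ in $\R^n$, $n\geq1$, and that $\Phi$ is a continuous function $f$ with values in $\Int Y$. The compact set $M=((Y\times Q)\setminus\Int N)\cup(\partial Y\times Q)$ is disjoint from $F$, so $y-f(y,v)\neq0$ on $M$. Also $y-tf(y,v)\neq0$ on $\partial Y\times Q$ for $0\leq t\leq1$. Hence the generator $\alpha$ of $H^n(Y\times Q,\partial Y\times Q)$ comes from $H^n(Y\times Q,M)$. By exactness, the pullback of $\beta$ to $(Y\times Q,Y\times\partial Q)$ comes from $H^k(Y\times Q,N\cup(Y\times\partial Q))$. Since $M\cup N=Y\times Q$, the cup product of these two classes is zero. But this product generates $H^{n+k}(Y\times Q,\partial(Y\times Q))$, a contradiction.

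In the general case, each point outside $F$ has an open neighbourhood $W$, a continuous linear functional $\ell$ and a number $c$ such that $\ell(y)<c$ for $(y,v)\in W$, while $\ell>c$ on $\Phi(W)$. These sets $W$ and $\Int N$ cover $Y\times Q$. Choose a finite cover by nonempty open sets $U_r$ such that, for each point, the union of the $U_r$ containing it lies in one member of the first cover. Take a subordinate partition of unity $(\alpha_r)$ and points $y_r\in\Phi(U_r)$, and put $f=\sum_r\alpha_ry_r$. If $(y,v)\notin N$, then $\ell(y)<c<\ell(f(y,v))$ for one of the pairs $(\ell,c)$. So $N$ contains the fixed point set of $f$, and $\beta$ vanishes on that set.

Now restrict $f$ to the convex hull of the $y_r$. Place this polytope in the interior of a Euclidean ball, and extend $f$ by a retraction of the ball onto it. The fixed point set does not change, and the first case gives a contradiction.
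\end{proof}

\section{A fixed point theorem for several correspondences}

In the following theorem, $w_j$ may be read as a level which the criterion $j$ is required to exceed.

\begin{theorem}\label{thm:fp}
Let $X$ be a nonempty compact convex subset of a locally convex space, let $K$ be a nonempty finite set and let $\Omega=X\times[0,1]^K$. Let $A:X\to2^X$ and $P_j:\Omega\to2^X$, $j\in K$, have convex values. Let $\Delta$ be a lower semicontinuous map from $\Omega$ to the complexes on $K$, and let $Z\subset\Omega$ be closed. Assume that:

1) for each $\omega\in\Omega$, each $J\in\Delta(\omega)$ (including $J=\emptyset$) and each $V$, the correspondence
\[
(x,w)\mapsto X\cap(A(x)+V)\cap\bigcap_{j\in J}P_j(x,w)
\]
has a local selection at $\omega$;

2) $\{j\}\notin\Delta(x,w)$ whenever $w_j=1$;

3) $Z$ contains every $(x,w)\in\cl S$ with $x\in\overline A(x)$, where
\[
S=\{(x,w)\in\Omega:x\in P_j(x,w)\text{ for each }j\text{ with }w_j>0\}.
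\]

Then there are a complex $\Gamma$ on $K$ and an integer $q\geq0$ such that the set $Z_\Gamma=\{\omega\in Z:\Delta(\omega)=\Gamma\}$ is locally compact and
\[
\rH_{q-1}(\Gamma)\neq0,\qquad H_c^q(Z_\Gamma)\neq0.
\]
\end{theorem}

\begin{proof}
Put $Q=[0,1]^K$ and $k=|K|$. For $Y\subset\Omega$, let
\[
O(Y)=\{(\omega,v):\omega\in Y,\ v\in C(\Delta(\omega))\}.
\]
Since $\Delta$ is lower semicontinuous, $O(\Omega)$ is open in $\Omega\times Q$.

Let $R=(\frac14,\frac12)^K$ and fix a generator of $H_c^k(R)$. Let $W\subset\Omega\times Q$ be locally closed, with $W\cap(\Omega\times R)$ closed in $\Omega\times R$. We pull the generator back to $W\cap(\Omega\times R)$ and extend it by zero to a class $\xi(W)\in H_c^k(W)$. By (C1), these classes are preserved by restriction to closed subsets. They are also preserved by extension from open subsets of $W$ which contain $W\cap(\Omega\times R)$.

We first prove that $\xi(O(Z))\neq0$. Suppose the contrary.

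\emph{Step 1. Passage to an enlarged constraint.} For each $V$, put
\[
Z(V)=\cl\{(x,w)\in S:x\in A(x)+V\}.
\]
If $x\notin\overline A(x)$, then $(x+V)\times(x+2V)$ is disjoint from $\Gr A$ for some $V$. In that case no $x'\in X\cap(x+V)$ belongs to $A(x')+V$. Hence $\bigcap_VZ(V)\subset Z$ by 3), and so $\xi(O(\bigcap_VZ(V)))=0$. By the second part of (C3), we can fix $V$ with $\xi(O(Z(V)))=0$. By the first part, there is an open set $U\subset\Omega\times Q$ such that
\begin{equation}\label{eq:U}
\Omega\times R\subset U,\qquad\cl U\subset O(\Omega),\qquad\xi(U\cap O(Z(V)))=0.
\end{equation}

For each nonempty $J\subset K$, the set $\{(\omega,v)\in\cl U:J\notin\Delta(\omega)\}$ is compact, and $\min_{j\in J}v_j<1$ on it. So there is $c\in(\frac12,1)$ such that
\[
J(v):=\{j:v_j\geq c\}\in\Delta(\omega)\qquad\text{for all }(\omega,v)\in\cl U.
\]

\emph{Step 2. A fixed point problem with parameter $v$.} For $\omega=(x,w)$, define
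\[
T(\omega,v)=\begin{cases}
X\cap(A(x)+V)\cap\bigcap_{j\in J(v)}P_j(\omega)&\text{if }(\omega,v)\in\cl U,\\
X&\text{otherwise.}
\end{cases}
\]
The values of $T$ are convex. We have $J(v')\subset J(v)$ for $v'$ near $v$, so 1) shows that $T$ has a local selection at every point. Thus $T$ contains an upper semicontinuous correspondence $\varphi$ on $\Omega\times Q$ with nonempty compact convex values.

Let $\psi_j(v)$ be $\{0\}$, $[0,1]$ or $\{1\}$, according as $v_j<c$, $v_j=c$ or $v_j>c$. Put
\[
F=\{(x,w,v):x\in\varphi(x,w,v),\ w_j\in\psi_j(v)\text{ for all }j\}
\]
and $F^\circ=F\cap(\Omega\times\Int Q)$. Lemma \ref{lem:param}, applied with $Y=\Omega$, gives $\xi(F^\circ)\neq0$.

Let $(x,w,v)\in F\cap U$. Then $x\in A(x)+V$. If $w_j>0$, then $j\in J(v)$, so $x\in P_j(x,w)$. Hence $(x,w)\in Z(V)$. It follows that $F\cap U$ is a closed subset of $U\cap O(Z(V))$, and $\xi(F\cap U)=0$ by \eqref{eq:U}.

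At such a point all $v_j$ are positive. If $v_j=1$, then $w_j=1$ and $\{j\}\in\Delta(x,w)$, which 2) excludes. So $F\cap U$ is an open subset of $F^\circ$, and it contains $F\cap(\Omega\times R)$. Extension by zero gives $\xi(F^\circ)=0$. This contradiction proves that $H_c^k(O(Z))\neq0$.

\emph{Step 3. The choice of $\Gamma$.} List the complexes on $K$ as $\Gamma^1,\dots,\Gamma^p$, with each complex placed after its proper subcomplexes. By lower semicontinuity, the sets $Z^r=Z_{\Gamma^1}\cup\dots\cup Z_{\Gamma^r}$ are closed. In particular, each $Z_{\Gamma^r}$ is locally compact. With $Z^0=\emptyset$, we have
\[
O(Z^r)\setminus O(Z^{r-1})=Z_{\Gamma^r}\times C(\Gamma^r).
\]
If $H_c^k$ vanished for all these products, then (C2) and induction would give $H_c^k(O(Z))=0$. So $H_c^k(Z_\Gamma\times C(\Gamma))\neq0$ for some $\Gamma$. By (C4), there is $q$ with $H_c^q(Z_\Gamma)\neq0$ and $H_c^{k-q}(C(\Gamma))\neq0$. Lemma \ref{lem:cube} completes the proof.
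\end{proof}

\section{Applications to abstract economies}

Let $I$ be a nonempty finite set of agents. Agent $i$ has an action set $X_i$ and a nonempty finite set $K_i$ of criteria. We take the sets $K_i$ to be disjoint, and we put $X=\prod_iX_i$ and $K=\bigcup_iK_i$. Agent $i$ also has a constraint correspondence $A_i:X\to2^{X_i}$ and, for each $j\in K_i$, a preference correspondence $P_j:X\to2^{X_i}$. For $J\subset K_i$, let $P_{i,J}=\bigcap_{j\in J}P_j$, with $P_{i,\emptyset}(x)=X_i$.

\begin{definition}
The \emph{improvement complex} of agent $i$ at $x$ is
\[
\Delta_i(x)=\{J\subset K_i:A_i(x)\cap P_{i,J}(x)\neq\emptyset\}.
\]
A point $x\in X$ is a \emph{compromise equilibrium} if, for each $i\in I$, we have $x_i\in\overline{A_i}(x)$ and every $j\in K_i$ belongs to a minimal conflict of $\Delta_i(x)$.
\end{definition}

Equivalently, for each $j\in K_i$ there is a set $J\subset K_i\setminus\{j\}$ which the agent can improve, while $J\cup\{j\}$ cannot be improved. With one criterion this is the usual condition $A_i(x)\cap P_j(x)=\emptyset$. With two criteria it says that either neither can be improved, or each can be improved separately but not both together.

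\begin{theorem}\label{thm:econ}
Assume that, for each $i\in I$:

1) $X_i$ is a nonempty compact convex subset of a locally convex space;

2) $A_i$ has nonempty convex values;

3) $P_j(x)$ is convex and $x_i\notin P_j(x)$, for all $j\in K_i$ and $x\in X$;

4) the pair $(A_i,P_{i,J})$ is secure at $x$ whenever $J\in\Delta_i(x)$.

Then there are complexes $\Gamma_i$ on $K_i$ and integers $q_i\geq0$ such that $\rH_{q_i-1}(\Gamma_i)\neq0$ for each $i$, and the locally compact set
\[
X_\Gamma=\{x\in X:x_i\in\overline{A_i}(x)\text{ and }\Delta_i(x)=\Gamma_i\text{ for all }i\}
\]
satisfies $H_c^q(X_\Gamma)\neq0$, where $q=\sum_iq_i$. All points of $X_\Gamma$ are compromise equilibria, and $X_\Gamma$ contains a nonempty compact set of dimension at least $q$.
\end{theorem}

\begin{proof}
We apply Theorem \ref{thm:fp} to $A=\prod_iA_i$ and to the correspondences $(x,w)\mapsto\{y\in X:y_i\in P_j(x)\}$, $j\in K_i$. Let $\Delta(x,w)$ consist of the members $J$ of the join of the $\Delta_i(x)$ such that $w_j<1$ for all $j\in J$.

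By 4), $\Delta$ is lower semicontinuous. Products of local selections give condition 1) of Theorem \ref{thm:fp}, and condition 2) holds by construction. By 3), $S=X\times\{0\}$. Since $\overline A(x)\subset\prod_i\overline{A_i}(x)$, we may take
\[
Z=\{x:x_i\in\overline{A_i}(x)\text{ for all }i\}\times\{0\}.
\]

We obtain $\Gamma$ and $q$. As $Z_\Gamma\neq\emptyset$, the complex $\Gamma$ is a join of complexes $\Gamma_i$, and $Z_\Gamma=X_\Gamma\times\{0\}$. Formula \eqref{eq:join} gives the $q_i$. By Lemma \ref{lem:cover}, the points of $X_\Gamma$ are compromise equilibria.
\end{proof}

The dimension bound can be stated without homology.

\begin{corollary}\label{cor:dim}
Under the assumptions of Theorem \ref{thm:econ}, suppose that at every compromise equilibrium each agent $i$ has a criterion which belongs to no minimal conflict with at most $r_i$ elements, where $r_i\geq0$ is an integer. Then there is a nonempty compact set of compromise equilibria of dimension at least $\sum_ir_i$.

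In particular, suppose that at every $x$ each agent can improve at least one criterion. Then there is such a set of dimension at least $|I|$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:cover} gives $q_i\geq r_i$. The last assertion is the case $r_i=1$.
\end{proof}

\begin{remark}
When each agent has one criterion, Remark \ref{rem:secure} shows that Theorem \ref{thm:econ} covers the continuity assumptions of \cite{SS} and of \cite{YP}, for finitely many agents and convex valued preferences. The sets $X_i$ need not be metrizable.
\end{remark}

\section{Generalized multiobjective games and the existence of compromise equilibria}

We keep the notation of Section 4. A \emph{generalized multiobjective game} \cite{KimDing} is a family $(X_i,A_i,u^i)_{i\in I}$, where $u^i=(u_j)_{j\in K_i}:X\to\R^{K_i}$. The players maximize, and we put $u=(u_j)_{j\in K}$. Improvement complexes and compromise equilibria refer to the preferences
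\[
P_j(x)=\{y\in X_i:u_j(y,x_{-i})>u_j(x)\},\qquad j\in K_i.
\]

A vector $a$ \emph{dominates} $b$ if $a\geq b$ and $a\neq b$. As in \cite{Patriche}, $x$ is a \emph{generalized Pareto equilibrium} if, for each $i$, we have $x_i\in\overline{A_i}(x)$ and no vector $u^i(y,x_{-i})$ with $y\in A_i(x)$ dominates $u^i(x)$. For a \emph{generalized weak Pareto equilibrium}, the last condition is relaxed to $K_i\notin\Delta_i(x)$. Every compromise equilibrium has this weaker property.

\begin{definition}
The game is \emph{compact and quasiconcave} if each $X_i$ is a nonempty compact convex subset of a locally convex space, each $A_i$ has nonempty convex values, and $u_j(\cdot,x_{-i})$ is quasiconcave for $j\in K_i$.

The game is \emph{payoff secure} if, for all $i$, $x\in X$, $y\in A_i(x)$ and $\varepsilon>0$, the pair $(A_i,B)$ is secure at $x$, where
\begin{equation}\label{eq:B}
B(x')=\{y'\in X_i:u_j(y',x'_{-i})>u_j(y,x_{-i})-\varepsilon\text{ for all }j\in K_i\}.
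\end{equation}
\end{definition}

For unconstrained games with one criterion per player, this property is implied by the payoff security of \cite{Reny}.

\begin{theorem}\label{thm:game}
Consider a generalized multiobjective game with finitely many players and criteria, such that:

1) the game is compact and quasiconcave;

2) the game is payoff secure;

3) each $u_j$ is upper semicontinuous on $X$.

Then all the conclusions of Theorem \ref{thm:econ} hold. In particular, the game has a compromise equilibrium. Conditions 2) and 3) are satisfied if the payoffs are continuous and the constraints are lower semicontinuous.
\end{theorem}

\begin{proof}
Only condition 4) of Theorem \ref{thm:econ} needs to be checked. Let $y\in A_i(x)\cap P_{i,J}(x)$, and choose $\varepsilon>0$ with $u_j(y,x_{-i})-\varepsilon>u_j(x)$ for $j\in J$. By 3), the correspondence \eqref{eq:B} satisfies $B(x')\subset P_{i,J}(x')$ for $x'$ near $x$. So $(A_i,P_{i,J})$ is secure at $x$, by 2). The last assertion follows from Remark \ref{rem:secure}.
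\end{proof}

In the examples below, $A_i(x)=X_i$.

\begin{example}\label{ex:none}
Players 1 and 2 choose $s\in[0,1]$ and $t\in[0,1]$. Their payoffs are
\[
u^1=\bigl(t\max\{0,2s-1\},\ (1-t)(1-s)\bigr),\qquad u^2=t\left(\tfrac14-s\right).
\]
Suppose that $t$ is a best reply. If $t=1$, then $s\leq\frac14$, and the strategy $1$ dominates $s$. If $t=0$, then $s\geq\frac14$. If $0<t<1$, then $s=\frac14$. In the last two cases the strategy $0$ dominates $s$. So this continuous quasiconcave game has no Pareto equilibrium. Its compromise equilibria form the open segment $\{\frac14\}\times(0,1)$, in agreement with Theorem \ref{thm:game} for $q_1=1$ and $q_2=0$.
\end{example}

We now compare compromise equilibria with the usual notions. A function $f$ on a convex set is \emph{semistrictly quasiconcave} if $f(y')>f(y)$ implies $f((1-t)y+ty')>f(y)$ for $0<t<1$. We call player $i$ \emph{semistrict} if $|K_i|=1$, or if all the functions $u_j(\cdot,x_{-i})$, $j\in K_i$, are semistrictly quasiconcave and lower semicontinuous on segments. For $a\in\R^{K_i}$, put
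\[
\Delta_i(x,a)=\{J\subset K_i:\text{some }y\in A_i(x)\text{ has }u_j(y,x_{-i})>a_j\text{ for all }j\in J\}.
\]
Thus $\Delta_i(x)=\Delta_i(x,u^i(x))$.

\begin{proposition}\label{prop}
Let $A_i(x)$ be nonempty and convex, and suppose that the minimal conflicts of $\Delta_i(x,a)$ cover $K_i$.

1) If player $i$ is semistrict, then no $u^i(y,x_{-i})$ with $y\in A_i(x)$ dominates $a$.

2) If the criteria of player $i$ are concave in $x_i$, then there is $W\in\Int\R_+^{K_i}$ with $W\cdot u^i(y,x_{-i})\leq W\cdot a$ for all $y\in A_i(x)$.
\end{proposition}

\begin{proof}
We omit $x_{-i}$ from the notation.

1) Suppose that $y\in A_i(x)$, $u^i(y)\geq a$ and $u_l(y)>a_l$. Let $N$ be a minimal conflict containing $l$. Then $N\neq\{l\}$, which settles the case $|K_i|=1$. Otherwise choose $y'\in A_i(x)$ with $u_j(y')>a_j$ for $j\in N\setminus\{l\}$, and put $y_t=(1-t)y+ty'$. Let $j\in N$. If $u_j(y)>a_j$, then $u_j(y_t)>a_j$ for small $t$, by lower semicontinuity. If not, then $u_j(y)=a_j<u_j(y')$, and $u_j(y_t)>a_j$ for $0<t<1$. So $N$ is not a conflict, a contradiction.

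2) Let $N$ be a minimal conflict. Consider the vectors $b\in\R^N$ such that, for some $y\in A_i(x)$, we have $b_j\leq u_j(y)-a_j$ for all $j\in N$. They form a convex set which is disjoint from $\Int\R_+^N$. Separation gives a nonzero $W^N\geq0$, supported in $N$, with $W^N\cdot(u^i(y)-a)\leq0$ on $A_i(x)$. The support of $W^N$ is a conflict, so it equals $N$. Take $W=\sum_NW^N$.
\end{proof}

Hence, if all the players are semistrict, the sets found in Theorem \ref{thm:game} consist of generalized Pareto equilibria. If the criteria are concave, they consist of generalized weighted Nash equilibria \cite{Patriche} with positive weights.

\begin{example}\label{ex:weights}
With the strategy sets of Example \ref{ex:none}, let
\[
u^1=\bigl(ts^2,\ (1-t)(1-s)^2\bigr),\qquad u^2=-(s+t-1)^2.
\]
Both players are semistrict. The Pareto equilibria are the points with $s+t=1$ and $0<s<1$, and these are also the compromise equilibria. At each of them, every weighted sum of the criteria of player 1 with weights in $\R_+^2\setminus\{0\}$ is strictly convex in $s$. So no Pareto equilibrium is a weighted Nash equilibrium.
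\end{example}

\begin{example}
In Roemer's model \cite{Roemer}, two parties choose platforms in a compact convex set $C\subset\R^n$. The militants of party $i$ maximize $v_i(x_i)$, its opportunists maximize the probability of victory $\pi_i(x)$, and its reformists maximize the expected value of $v_i$. A party deviates only if no faction loses and some faction gains.

Let $v_i$ be continuous and quasiconcave, and let $X_i=\{v_i\geq c_i\}$ be nonempty. Suppose that, on $X_1\times X_2$, the criteria $v_i$ and $\pi_i$ are continuous, and quasiconcave and semistrictly quasiconcave in $x_i$. Suppose also that they never have a common maximizer in $X_i$. Theorem \ref{thm:game} then holds with $q_1=q_2=1$. It gives a compact set of dimension at least two on which neither party plays an ideal platform of its militants. These points are equilibria of the original model, by Proposition \ref{prop}. Indeed, a deviation acceptable to the militants stays in $X_i$, and a deviation which preserves $v_i$ and $\pi_i$ leaves the reformists indifferent.
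\end{example}

For semistrict players and closed constraints, upper semicontinuity can be replaced by a vector form of the weak reciprocal upper semicontinuity of A. Bagh and A. Jofr\'e \cite{BJ}. The use of the closure of the payoff graph comes from \cite{Reny}.

\begin{theorem}\label{thm:recip}
Consider a generalized multiobjective game with finitely many players and criteria, such that:

1) the game is compact, quasiconcave and payoff secure, and $u$ is bounded;

2) each $A_i$ has a closed graph and each player is semistrict;

3) for each $(x,b)\in(\cl\Gr u)\setminus\Gr u$, there are $i$ and $y\in A_i(x)$ such that $u^i(y,x_{-i})$ dominates $b^i=(b_j)_{j\in K_i}$.

Then there are complexes $\Gamma_i$ and integers $q_i\geq0$ with $\rH_{q_i-1}(\Gamma_i)\neq0$, such that $X_\Gamma$ contains a nonempty compact set of dimension at least $\sum_iq_i$. All points of $X_\Gamma$ are both compromise equilibria and Pareto equilibria.
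\end{theorem}

\begin{proof}
After a positive affine change of the payoffs, $0<u_j<1$. We apply Theorem \ref{thm:fp} to $A=\prod_iA_i$ and to the correspondences
\[
(x,w)\mapsto\{y\in X:u_j(y_i,x_{-i})>w_j\},\qquad j\in K_i.
\]
Let $\Delta(x,w)$ be the join of the complexes $\Delta_i(x,w^i)$.

Suppose that $y\in A_i(x)$ shows that $J\in\Delta_i(x,w^i)$. Choose $\varepsilon>0$ with $u_j(y,x_{-i})-\varepsilon>w_j$ for $j\in J$. For $(x',w')$ near $(x,w)$, every $y'$ in the set \eqref{eq:B} satisfies $u_j(y',x'_{-i})>w'_j$ for $j\in J$. So payoff security gives the lower semicontinuity of $\Delta$ and condition 1) of Theorem \ref{thm:fp}. Condition 2) holds because $u_j<1$. On $S$ we have $w\leq u(x)$, so condition 3) holds for the closed set
\[
Z=\{(x,w)\in\Omega:x\in A(x),\ w\leq b\text{ for some }(x,b)\in\cl\Gr u\}.
\]
We obtain $\Gamma$ and $q$, and then $\Gamma_i$ and $q_i$ from \eqref{eq:join}.

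Let $(x,w)\in Z_\Gamma$, and choose $b$ as in the definition of $Z$. By Lemma \ref{lem:cover} and Proposition \ref{prop}, no feasible payoff of a player $i$ dominates $w^i$. So none dominates $b^i$, and $b=u(x)$ by 3). Since $x_i\in A_i(x)$, the vector $u^i(x)\geq w^i$ is itself a feasible payoff. Hence $w=u(x)$.

Thus the projection to $X$ maps $Z_\Gamma$ injectively into $X_\Gamma$, and it embeds each compact subset of $Z_\Gamma$. One of these subsets has dimension at least $q$. The last assertion follows from Lemma \ref{lem:cover} and Proposition \ref{prop}.
\end{proof}

\section{The sharpness of the existence results}

Theorem \ref{thm:game} gives a profile at which no improvement complex is acyclic. We show that no further homotopy type can be excluded. The games in this section have no constraints.

\begin{theorem}\label{thm:sharp}
Let $L$ be a finite complex which is not acyclic. Then there is a compact quasiconcave game with continuous payoffs such that:

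1) there are three players, with finite dimensional strategy sets;

2) player 1 has finitely many criteria, and players 2 and 3 have one each;

3) whenever players 2 and 3 use best replies, the improvement complex of player 1 is either acyclic or homotopy equivalent to $L$.
\end{theorem}

If $L=\{\emptyset\}$, constant payoffs suffice. Otherwise, let $m\geq0$ be the least degree with $\rH_m(L)\neq0$. Let $\Sigma$ be the simplex of probability vectors in $\R^{m+2}$, so that $\partial\Sigma$ is an $m$-sphere. Let $D^s$ be the unit ball of $\R^s$. We first prove a lemma.

\begin{lemma}\label{lem:top}
There are a finite complex $\Gamma$ homotopy equivalent to $L$, acyclic subcomplexes $\Gamma_\tau$ indexed by the nonempty proper faces $\tau$ of $\Sigma$ and increasing with $\tau$, an integer $s\geq1$, and a continuous map
\[
(g,b):|\Gamma|\times D^s\to\R_+^{m+2}\times\R^s
\]
with the following properties:

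1) $(g,b)$ is never zero, and $g$ always has a zero coordinate;

2) $b(\gamma,y)=y$ when $\|y\|=1$;

3) $g(\gamma,y)$ is a nonnegative multiple of a point of $\tau$ when $\gamma\in|\Gamma_\tau|$.
\end{lemma}

\begin{proof}
We identify complexes with their realizations. It suffices to find $\Gamma$, the $\Gamma_\tau$, and a map $p$ from $E=\bigcup_\tau\Gamma_\tau$ to $\partial\Sigma$ such that $p(\Gamma_\tau)\subset\tau$ and $p$ \emph{extends stably} over $\Gamma$. By this we mean that, for some $s\geq1$, the $s$-fold suspension
\[
p*\mathrm{id}:E*S^{s-1}\to\partial\Sigma*S^{s-1}
\]
extends over $\Gamma*S^{s-1}$. By the homotopy extension property, this depends only on the stable homotopy class of $p$.

Indeed, given such an extension, we realize $\partial\Sigma*S^{s-1}$ as
\[
\{((1-\|y\|)a,y):a\in\partial\Sigma,\ y\in D^s\}.
\]
We let $(g,b)$ be the extension composed with the quotient map $\Gamma\times D^s\to\Gamma*S^{s-1}$, which collapses $\Gamma\times\{y\}$ for each $y\in S^{s-1}$. Then 1)--3) hold.

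We use the simplicial mapping cylinders of \cite{Hatcher}, Section 2.C, and subdivide when necessary.

\emph{The case $m\leq1$.} There are maps $f:\partial\Sigma\to L$ and $h:L\to\partial\Sigma$ with $h\circ f$ homotopic to the identity. For $m=0$ this holds because $L$ is disconnected. For $m=1$ it holds because $L$ is connected and $\pi_1(L)$ maps onto $\mathbb Z$. Let $\Gamma$ be the mapping cylinder of a simplicial approximation of $f$. Take $\Gamma_\tau=\tau$, and let $p$ be the identity of $E=\partial\Sigma$. The map $h$ shows that $p$ extends over $\Gamma$.

\emph{The case $m\geq2$.} Choose $m$-simplices of $L$ whose boundaries form a basis of the rational $(m-1)$-boundaries. Together with the $(m-1)$-skeleton they form a complex $T$, which is acyclic by the choice of $m$. (It is a higher-dimensional spanning tree, as in \cite{Kalai}.) Each remaining $m$-simplex $e$ determines a cycle in $T\cup e$, and these cycles span all the $m$-cycles of $L$. Choose $e$ whose cycle is not a boundary in $L$, and put $L_0=T\cup e$. Then $H^m(L)\to H^m(L_0)$ is onto.

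By Serre's theorem \cite{Serre}, for finite complexes the reduced stable cohomotopy groups tensored with $\Q$ are naturally isomorphic to the reduced rational cohomology groups. So the restriction from $L$ to $L_0$ in stable cohomotopy of degree $m$ has a torsion cokernel. Let $p_0:L_0\to L_0/T=e/\partial e$ be the quotient map. There is therefore an integer $n\geq1$ such that $p_0$, followed by a map of spheres of degree $n$, extends stably over $L$.

Fix a facet $\tau_0$ of $\Sigma$. Removing its relative interior from $\partial\Sigma$ leaves an $m$-disc $D$. Since $m\geq2$, there is a map $d:(e,\partial e)\to(D,\partial D)$ of degree $n$, which we may take to be simplicial. Let $M$ be its mapping cylinder, and let $M_\partial\subset M$ be the mapping cylinder of $\partial e\to\partial D$. Define
\[
\Gamma=L\cup_eM,\qquad\Gamma_{\tau_0}=T\cup M_\partial,\qquad\Gamma_\tau=\tau\subset D\quad(\tau\neq\tau_0).
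\]
This family increases with $\tau$. The map $\partial e\to\partial D$ is an isomorphism in rational homology, so $H_*(\Gamma_{\tau_0},T)=H_*(M_\partial,\partial e)=0$. Hence all the $\Gamma_\tau$ are acyclic. Both $e$ and $M$ are contractible, so $e$ is a strong deformation retract of $M$. Thus the pair $(\Gamma,T\cup M)$ deformation retracts onto $(L,L_0)$.

Let $p:E\to\partial\Sigma$ be the identity on $D$. Extend it from $\partial D=\Gamma_{\tau_0}\cap D$ to a map of $\Gamma_{\tau_0}$ into the convex set $\tau_0$. Define also $p_1:T\cup M\to D/\partial D$ by sending $T$ to the base point and using the cylinder retraction $M\to D$.

On $L_0$, the map $p_1$ is $p_0$ followed by a map of degree $n$. So $p_1$ extends stably over $\Gamma$. On $E$, the map $p_1$ is $p$ followed by the homotopy equivalence $\partial\Sigma\to\partial\Sigma/\tau_0=D/\partial D$. Therefore $p$ extends stably over $\Gamma$.
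\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $K_1$ be the vertex set of the complex $\Gamma$ of Lemma \ref{lem:top}, and let $k=|K_1|$. For $t\in\partial\Sigma$, put $\Delta(t)=\Gamma_\tau$, where $\tau$ is the smallest face containing $t$. For the other $t\in\Sigma$, put $\Delta(t)=\Gamma$. This map is lower semicontinuous. So for each nonempty $N\subset K_1$ there is a continuous $\phi_N\geq0$ on $\Sigma$ which is positive exactly where $N\in\Delta(t)$.

Player 1 chooses $z\in[-1,1]^{K_1}$, player 2 chooses $(t,y')\in\Sigma\times D^s$, and player 3 chooses $y\in D^s$. The criteria of player 1 are
\[
u_j=\max\{0,\min\{z_j,\rho(z,t)\}\},\qquad
\rho(z,t)=\min_{N\neq\emptyset}\max\Bigl\{\phi_N(t),-\sum_{l\in N}z_l\Bigr\}.
\]
They are continuous, and quasiconcave in $z$.

If some $u_j$ is positive, then $N=\{l:z_l>0\}$ is nonempty and $\rho(z,t)>0$. This forces $\phi_N(t)>0$, that is, $N\in\Delta(t)$. Conversely, let $J\in\Delta(t)$. Taking $z_j=1/(k+1)$ on $J$ and $z_j=-1$ elsewhere makes $u_j$ positive for all $j\in J$. Consequently, at a profile with $u^1=0$, the improvement complex of player 1 is exactly $\Delta(t)$.

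Extend $(g,b)$ continuously to all pairs $(\gamma,y)$ in which $\gamma$ is a probability vector on $K_1$. Let $z^+$ be the positive part of $z$, and put
\[
(\hat g,\hat b)(z,y)=\|z^+\|_1\,(g,b)\bigl(z^+/\|z^+\|_1,\ y\bigr),
\]
with the value $0$ when $z^+=0$. This map is continuous. The remaining payoffs are
\[
u^2=-t\cdot\hat g(z,y)-\|y'-y+\hat b(z,y)\|^2,\qquad u^3=-\|y-y'\|^2.
\]
Each is concave in the strategy of its player.

Suppose that players 2 and 3 use best replies and that $u^1\neq0$. Then $z^+\neq0$ and $\gamma=z^+/\|z^+\|_1\in|\Delta(t)|$. Also $y=y'$ is the point of $D^s$ nearest to $y-\hat b$. If $\hat b\neq0$, then $\|y\|=1$ and $\hat b$ is a negative multiple of $y$, contrary to property 2) of the lemma. So $\hat b=0$.

By property 1), $\hat g$ is nonzero and has a zero coordinate. Since $t$ minimizes $t\cdot\hat g$, the vectors $t$ and $\hat g$ have disjoint supports. In particular, the smallest face $\tau$ containing $t$ is proper, so $\gamma\in|\Gamma_\tau|$. By property 3), the support of $\hat g$ lies in the support of $t$. This is a contradiction.

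Hence $u^1=0$ whenever players 2 and 3 use best replies. The improvement complex of player 1 is then $\Delta(t)$, which is acyclic or equal to $\Gamma$.
\end{proof}

The definition of a compromise equilibrium also makes sense for infinite $K_i$, with conflicts of any cardinality. The existence theorem does not extend to this case.

\begin{theorem}\label{thm:countable}
There is a compact quasiconcave game with continuous payoffs and no compromise equilibrium, such that:

1) there are three players, and their strategy sets are Hilbert cubes;

2) player 1 has countably many criteria, and players 2 and 3 have one each.
\end{theorem}

\begin{proof}
Player 1 chooses $(z_j)_{j\geq0}$ with $z_j\in[-1,1]$. Players 2 and 3 choose $(t'_n)_{n\geq1}$ and $(t_n)_{n\geq1}$, with entries in $[0,1]$. Put $t_0=0$. The criteria of player 1 are
\[
u_j=\max\bigl\{0,\ \min\{z_j,\ 1-t_j,\ \max\{t_{j+1},-z_0-\dots-z_j\}\}\bigr\},\qquad j\geq0.
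\]
They are continuous, and quasiconcave in $z$.

For given $t$ and $n\geq1$, call $\{n\}$ forbidden if $t_n=1$, and call $\{0,\dots,n-1\}$ forbidden if $t_n=0$. The criteria in a forbidden set cannot all be positive. If a finite or infinite set $J$ contains no forbidden set, take $z_j=2^{-j-2}$ on $J$ and $z_j=-1$ elsewhere. Then $u_j>0$ for all $j\in J$.

Put $\lambda_j=2^{-j}u_j$ and $g_n=\lambda_n-\min\{\lambda_0,\dots,\lambda_{n-1}\}$. The other payoffs are
\[
u^2=\sum_{n\geq1}2^{-n}t'_n\,g_n(z,t),\qquad u^3=-\sum_{n\geq1}2^{-n}(t_n-t'_n)^2.
\]

At a compromise equilibrium, players 2 and 3 use best replies, so $t=t'$. If $g_n>0$, then $t_n=1$, which gives $\lambda_n=0$ and $g_n\leq0$. If $g_n<0$, then $t_n=0$, which gives $\min_{j<n}\lambda_j=0$ and $g_n\geq0$. Hence all the $g_n$ vanish, and $\lambda_n=\lambda_0$ for every $n$. Since $\lambda_n\leq2^{-n}$, we get $u^1=0$. The conflicts of player 1 are therefore exactly the sets which contain a forbidden set.

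If $t_n>0$ for all $n\geq1$, then the criterion $0$ belongs to no minimal conflict. Otherwise, let $n\geq1$ be the first index with $t_n=0$. Every forbidden set containing $n$ properly contains the forbidden set $\{0,\dots,n-1\}$. So the criterion $n$ belongs to no minimal conflict. In both cases we have a contradiction.
\end{proof}

\end{document}
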